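\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\title{A Ramsey-type Johnson--Lindenstrauss lemma in $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix $p\in[1,\infty)$ and $\e,\delta\in(0,1)$. We prove that every $n$-point set $X\subseteq\ell_p$ has a subset $Y$ of size at least $n^{1-\delta}$ and a map into $\ell_p^d$, with $d\leq e^{Cp/(\e\delta)}\log n$, which preserves up to a factor $1\pm\e$ the distance from each point of $Y$ to each point of $X$. For $p=1$ and for $p>2$ we show that a polynomial loss in the number of points cannot be avoided in logarithmic dimension. In $\ell_1$ we determine the trade-off: if $\e\leq\frac12$ and $(\e^{-1}\log n)^C\leq d\leq n^c$, then in the worst case the largest subset which embeds into $\ell_1^d$ with distortion $1+\e$ has size
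$$n^{1-\Theta\left(\log(1/\e)/\log d\right)}.$$
The first statement follows from a dimension reduction theorem in which the error is additive at all scales at once, being measured by an arbitrary ultrametric that dominates the distances.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Metric dimension reduction}
A metric space $(X,d_X)$ embeds into a normed space $E$ with distortion $D$ if there is $f:X\to E$ with $d_X(x,y)\leq\|f(x)-f(y)\|_E\leq Dd_X(x,y)$ for all $x,y\in X$. Below, scalars are real, logarithms are natural, and $c,C$ denote positive universal constants whose values may change. By a theorem of Ball \cite{Bal90}, each finite subset of an $L_p(\mu)$ space is isometric to a subset of $\ell_p^M$ for some $M$. We use this without further comment.

Johnson and Lindenstrauss \cite{JL84} showed that any $n$ points of $\ell_2$ embed with distortion $1+\e$ into $\ell_2^d$ with $d\leq C\e^{-2}\log n$. The analogous statement fails in $\ell_1$, where Brinkman and Charikar \cite{BC05} proved that distortion $D$ can require dimension $n^{c/D^2}$ (see also \cite{LN04,ACNN11,Reg13}). It also fails for $2<p<\infty$, where Naor and Ren \cite{NR26} obtained the lower bound $(\log n)^{p/2-o(1)}$. In the positive direction, the recent preprint \cite{OAI26} shows that for $1<p<\infty$, $p\neq2$, and any fixed distortion $D>1$, dimension $\exp(O_{p,D}((\log n)^{\gamma(p)}))$ suffices, where $0<\gamma(p)<1$.

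Thus logarithmic dimension is in general out of reach for the whole set. In the spirit of the metric Ramsey problem of Bourgain, Figiel and Milman \cite{BFM86}, we ask how much of the set has to be given up.

\begin{question}\label{q}
Given $n$ arbitrary points of $\ell_p$, how many of them can be embedded with distortion $1+\e$ into $\ell_p^d$? In particular, what happens when $d=O(\log n)$?
\end{question}

\subsection{Dimensionality and large subsets}
Bartal, Linial, Mendel and Naor \cite{BLMN05} proved that every $n$-point metric space has a subset of size $n^{1-\delta}$ which is bi-Lipschitz equivalent to an ultrametric, and Mendel and Naor \cite{MN07} obtained the optimal distortion $O(1/\delta)$. Ultrametrics embed into $\ell_p^{O(\log n)}$ with bounded distortion \cite{BLMN04}, so one can keep $n^{1-\delta}$ points at the price of distortion $O(1/\delta)$. No argument which passes through Hilbert space can keep the distortion bounded as $\delta\to0$: for large $n$, subsets of size $n^{1-\delta}$ of the $n$-point Hamming cube have Euclidean distortion at least $c/\sqrt\delta$ \cite{BLMN05}. Our main result is that inside $\ell_p$ the distortion and the exponent can nevertheless be made close to $1$ simultaneously.

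\begin{theorem}[Ramsey-type dimension reduction]\label{thm:main}
Fix $p\in[1,\infty)$, $\e,\delta\in(0,1)$ and $n\geq2$. For every $n$-point set $X\subseteq L_p(\mu)$ there are $Y\subseteq X$ with $|Y|\geq n^{1-\delta}$, an integer $d\leq e^{Cp/(\e\delta)}\log n$ and $f:X\to\ell_p^d$ such that
\begin{equation}\label{eq:main}
\forall\ x\in X,\ y\in Y,\qquad (1-\e)\|x-y\|_p\leq\|f(x)-f(y)\|_p\leq(1+\e)\|x-y\|_p.
\end{equation}
\end{theorem}

If only distances within $Y$ matter, then $\log n$ can be replaced by the intrinsic dimension. Recall that a metric space is $\lambda$-doubling if each ball is covered by $\lambda$ balls of half its radius. For $p=1$ and $p>2$, there are doubling subsets of $L_p$ which do not embed into any $\ell_p^d$ with finite distortion \cite{LMN05,LN14,BGN15}. For compact sets this obstruction disappears after an arbitrarily small loss of Hausdorff dimension.

\begin{corollary}\label{cor:haus}
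Fix $p\in[1,\infty)$, $\e,\delta\in(0,1)$ and $\lambda\geq2$. Every compact $\lambda$-doubling set $X\subseteq L_p(\mu)$ has a closed subset $Y$ with $\dim_HY\geq(1-\delta)\dim_HX$ which embeds with distortion $1+\e$ into $\ell_p^d$, where $d\leq e^{Cp/(\e\delta)}\log\lambda$. If $X$ is finite, one can require $|Y|\geq|X|^{1-\delta}$ instead.
\end{corollary}

\subsection{Additive errors at all scales}
Our starting point is the work of Eskenazis \cite{Esk24} on $\e$-isometric dimension reduction. He proved that if $\mu$ is a probability measure and $x_1,\ldots,x_n\in L_p(\mu)$ are \emph{incompressible}, meaning that $\|\max_i|x_i|\|_p=O(1)$, then their distances can be reproduced in $\ell_p^{O(\log n)}$ up to any fixed additive error. He also asked about general subsets of the unit ball. Related embeddings, accurate on a bounded range of distances, were found for Hamming space in \cite{KOR00} and for $1\leq p\leq2$ in \cite{BG16}.

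A fixed additive error says nothing about nearby points. We therefore allow the error to depend on the pair, through an ultrametric $\rho$. (This is a metric with $\rho(x,y)\leq\max\{\rho(x,z),\rho(z,y)\}$.)

\begin{theorem}[Dimension reduction with ultrametric error]\label{thm:ultra}
Fix $p\in[1,\infty)$, $\e\in(0,1)$ and $b\geq2$. Let $X\subseteq L_p(\mu)$ be finite and let $\rho$ be a $b$-doubling ultrametric on $X$ with $\rho(x,y)\geq\|x-y\|_p$ for all $x,y\in X$. Then there are $d\leq e^{Cp/\e}\log b$ and $f:X\to\ell_p^d$ such that
\begin{equation}\label{eq:ultra}
\forall\ x,y\in X,\qquad \big|\|f(x)-f(y)\|_p-\|x-y\|_p\big|\leq\e\rho(x,y).
\end{equation}
\end{theorem}

For an $n$-point set one can always take $b=n$. The setting of \cite{Esk24} corresponds to an ultrametric that is constant off the diagonal. The point of Theorem \ref{thm:ultra} is that a single map serves arbitrarily many scales, and their number does not enter the dimension. For example, an $n$-point subset of $\ell_p$ which is $\alpha$-bi-Lipschitz equivalent to an ultrametric embeds with distortion $1+\e$ in dimension $e^{Cp\alpha/\e}\log n$, with no point discarded.

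\subsection{Method of proof}
An ultrametric defines a tree, and each difference $x-y$ is a combination of normalized tree increments with geometrically decaying coefficients. We apply a nonlinear change of measure to the increments which turns them into bounded functions whose supports have bounded measure. Its failure to be linear is controlled by the entropy of the coefficients, as for the quasi-linear map of Kalton and Peck \cite{KP79}, and a geometric sequence has bounded entropy. A Poisson process then makes the increments incompressible, after which Maurey's empirical method applies as in \cite{Esk24}. Summing the new increments along the tree gives Theorem \ref{thm:ultra}. Theorem \ref{thm:main} and Corollary \ref{cor:haus} follow by using the ultrametrics of \cite{MN07,MN13}.

The homogeneous measure $t^{-p-1}\,dt$, tent-shaped cutoffs in the logarithm of the amplitude, and Poisson sampling are also used in \cite{OAI26}. There, the modified increments of all pairs are made consistent by a projection, which costs a power of $\log n$ in the exponent. On a tree there are no consistency conditions.

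\subsection{How many points must be discarded}
Let $\cR(n,d,D)$ be the largest $m$ such that every $n$-point subset of $\ell_1$ has an $m$-point subset which embeds into $\ell_1^d$ with distortion $D$. The next theorem answers Question \ref{q} in $\ell_1$, up to universal constants in the lost exponent, for dimensions ranging from polylogarithmic to polynomial.

\begin{theorem}[The sharp trade-off in $\ell_1$]\label{thm:l1}
If $n\geq3$, $\e\in(0,\frac12]$ and $(\e^{-1}\log n)^C\leq d\leq n^c$, then
\begin{equation}\label{eq:l1}
n^{1-C\frac{\log(1/\e)}{\log d}}\leq\cR(n,d,1+\e)\leq n^{1-c\frac{\log(1/\e)}{\log d}}.
\end{equation}
Moreover, for all $n,d\geq3$ and $D\geq1$,
\begin{equation}\label{eq:l1D}
\cR(n,d,D)\leq24\,n^{1-\frac{c}{D^2\log d}}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:l1D} strengthens the Brinkman--Charikar theorem, which concerns the case where all points are kept. Taking $\log n$ of order $1/\delta$ in \eqref{eq:l1D} shows that for $p=1$ the exponential dependence on $1/\delta$ in Theorem \ref{thm:main} is necessary. Hence so is the exponential dependence on $1/\e$ in Theorem \ref{thm:ultra}.

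Our last result shows that for $p=1$ and $p>2$ one cannot keep $n^{1-o(1)}$ points in dimension $O(\log n)$.

\begin{theorem}[Necessity of a polynomial loss]\label{thm:loss}
Let $p=1$ or $2<p<\infty$, and fix $K,D\geq1$. There is $\delta=\delta(p,K,D)>0$ such that for arbitrarily large $n$, some $n$-point subset of $\ell_p$ has no subset of size at least $n^{1-\delta}$ which embeds with distortion $D$ into $\ell_p^d$ with $d\leq K\log n$.
\end{theorem}

We prove no lower bound for $1<p<2$, and we do not claim that the dependence on $\delta$ in Theorem \ref{thm:main} is optimal when $p>1$.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:ultra}}

Call a nonempty finite set $\cA\subseteq\R^m$ \emph{$r$-sparse} if each $a\in\cA$ has $\|a\|_1\leq1$ and at most $r$ nonzero coordinates. For $\|a\|_1\leq1$ write $H(a)=\sum_i|a_i|\log(1/|a_i|)$.

\subsection{The empirical method for functions with small supports}
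In the following lemma the total measure is unrestricted, so the functions need not be incompressible.

\begin{lemma}\label{lem:sample}
Fix $p,B,S\geq1$, $r\in\N$ and $\eta\in(0,1)$. Let $u_1,\ldots,u_m$ belong to the unit ball of $L_p(\nu)$ and satisfy $|u_i|\leq B$ and $\nu\{u_i\neq0\}\leq S$. For every $r$-sparse $\cA\subseteq\R^m$ there are $d\leq9(rS)^4(B/\eta)^{4p}\log(4|\cA|)$ and $y_1,\ldots,y_m\in\ell_p^d$ such that
$$\forall\ a\in\cA,\qquad\Big|\Big\|\sum_ia_iy_i\Big\|_p-\Big\|\sum_ia_iu_i\Big\|_p\Big|\leq\eta.$$
\end{lemma}

\begin{proof}
Put $\theta=\eta^p/(2(rS)^2B^p)$ and consider a Poisson process of intensity $\theta\nu$ on $\bigcup_i\{u_i\neq0\}$, whose points are counted with multiplicity. Let $U_i=\theta^{-1/p}u_i(\omega)$ if the process has exactly one point $\omega$ in $\{u_i\neq0\}$, and let $U_i=0$ otherwise.

Fix $a\in\cA$. Let $T$ be the union of the sets $\{u_i\neq0\}$ with $a_i\neq0$, and let $\tau=\nu(T)\leq rS$. The variable $Z_a=|\sum_ia_iU_i|^p$ takes values in $[0,B^p/\theta]$ and vanishes if $T$ contains no point. The event that $T$ contains exactly one point contributes $e^{-\theta\tau}\|\sum_ia_iu_i\|_p^p$ to $\E Z_a$. The remaining event has probability at most $(\theta\tau)^2/2$. Consequently
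$$\Big|\E Z_a-\Big\|\sum_ia_iu_i\Big\|_p^p\Big|\leq\max\{\theta\tau,\theta\tau^2B^p\}\leq\frac{\eta^p}{2}.$$
Take $d$ independent copies of $(U_1,\ldots,U_m)$ and set $y_i=d^{-1/p}(U_i^{(1)},\ldots,U_i^{(d)})$. By Hoeffding's inequality, $\|\sum_ia_iy_i\|_p^p$ deviates from $\E Z_a$ by more than $\eta^p/2$ with probability at most $2\exp(-d\eta^{2p}\theta^2/(2B^{2p}))$. For $d=\lceil8(rS)^4(B/\eta)^{4p}\log(4|\cA|)\rceil$, the sum of these probabilities over $\cA$ is at most $\frac12$. We conclude using $|s-t|^p\leq|s^p-t^p|$ for $s,t\geq0$.
\end{proof}

\subsection{An almost linear change of measure}
We now remove the assumptions on size and support.

\begin{proposition}\label{prop:linear}
Fix $p\in[1,\infty)$, $r\in\N$ and $\eta\in(0,1)$, and let $z_1,\ldots,z_m$ belong to the unit ball of $\ell_p^M$. For every $r$-sparse $\cA\subseteq\R^m$ there are $d\leq r^4e^{Cp/\eta}\log(4|\cA|)$ and $y_1,\ldots,y_m\in\ell_p^d$ such that
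$$\forall\ a\in\cA,\qquad\Big|\Big\|\sum_ia_iy_i\Big\|_p-\Big\|\sum_ia_iz_i\Big\|_p\Big|\leq\eta\big(2+H(a)\big).$$
\end{proposition}

\begin{proof}
Let $W=2/\eta$ and $\psi(v)=(\frac{p+1}{2})^{1/p}(1-|v|)_+$. Then $0\leq\psi\leq2$, $\|\psi\|_{L_p(\R)}=1$ and $\|\psi'\|_{L_p(\R)}=(p+1)^{1/p}\leq2$. Equip $(0,\infty)$ with the measure $d\sigma=W^{-1}t^{-p-1}\,dt$. For $s>0$ put
$$\varphi_s(t)=t\,\psi\Big(\frac{\log(st)}{W}\Big),$$
and put $\varphi_0=0$. The substitution $v=W^{-1}\log t$ gives
\begin{equation}\label{eq:phi}
\forall\ s,s'>0,\qquad\|\varphi_s\|_{L_p(\sigma)}=1\quad\mbox{and}\quad\|\varphi_s-\varphi_{s'}\|_{L_p(\sigma)}\leq\eta\,\Big|\log\frac{s}{s'}\Big|.
\end{equation}
Let $\nu$ be the product of the counting measure on $\{1,\ldots,M\}$ with $\sigma$, and define
$$u_i(k,t)=z_i(k)\,\varphi_{|z_i(k)|}(t).$$
Then $\|u_i\|_{L_p(\nu)}=\|z_i\|_p\leq1$. Wherever $u_i\neq0$ we have $e^{-W}<t|z_i(k)|<e^W$. Hence
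\begin{equation}\label{eq:BS}
|u_i|\leq2e^W\qquad\mbox{and}\qquad\nu\{u_i\neq0\}\leq\sum_k\frac{e^{pW}|z_i(k)|^p}{pW}\leq e^{pW}.
\end{equation}

Fix $a\in\cA$ and write $z=\sum_ia_iz_i$ and $h=\sum_i|a_i||z_i|$. The function $G(k,t)=z(k)\varphi_{h(k)}(t)$ has norm $\|z\|_p$. By \eqref{eq:phi}, for every $k$,
\begin{align*}
\Big\|\sum_ia_iu_i(k,\cdot)-G(k,\cdot)\Big\|_{L_p(\sigma)}&\leq\eta\sum_{i:\,a_iz_i(k)\neq0}|a_i||z_i(k)|\,\Big|\log\frac{|z_i(k)|}{h(k)}\Big|\\
&\leq\eta\Big(h(k)+\sum_i|a_i|\log\frac1{|a_i|}\cdot|z_i(k)|\Big).
\end{align*}
In the last step we used $s\log(h(k)/s)\leq h(k)$ for the terms with $s=|z_i(k)|\leq h(k)$, and $|z_i(k)|/h(k)\leq1/|a_i|$ for the others. Taking the $\ell_p$ norm in $k$, we get $\|\sum_ia_iu_i-G\|_{L_p(\nu)}\leq\eta(1+H(a))$. It remains to apply Lemma \ref{lem:sample} with the bounds \eqref{eq:BS}.
\end{proof}

\subsection{Summation along a tree}
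To obtain $\log b$ rather than $\log|X|$, we cut the tree into pieces of bounded height and average over the position of the cuts.

\begin{proof}[Proof of Theorem \ref{thm:ultra}]
We may assume that $X\subseteq\ell_p^M$ and $\rho\leq1$. For each $j\geq0$, the closed $\rho$-balls of radius $2^{-j}$ partition $X$. We regard them as the nodes at level $j$ of an infinite rooted tree, in which each node has at most $b$ children. Let $Q_j(x)$ be the node at level $j$ containing $x$. Choose a point $c_Q\in Q$ for each node. For $Q$ at level $j\geq1$ with parent $P$, put $z_Q=2^{j-1}(c_Q-c_P)$. Then $\|z_Q\|_p\leq1$ and
$$x=c_{Q_0(x)}+\sum_{j\geq1}2^{1-j}z_{Q_j(x)}.$$
For $x\neq y$ let $j=j(x,y)$ be the last level with $Q_j(x)=Q_j(y)$. Then $2^{-j}<2\rho(x,y)$ and
\begin{equation}\label{eq:expand}
x-y=2^{2-j}\sum_{k\geq1}2^{-k-1}\big(z_{Q_{j+k}(x)}-z_{Q_{j+k}(y)}\big).
\end{equation}
Set $\eta=\e/80$, $g=\lceil\log_2(1/\eta)\rceil$ and $N=g\lceil\eta^{-p}\rceil$. Let $a^{xy}$ be the vector, indexed by nodes, of the coefficients $\pm2^{-k-1}$ with $k\leq g$ in \eqref{eq:expand}. It has $2g$ nonzero entries, $\|a^{xy}\|_1\leq1$ and $H(a^{xy})\leq3\log2<3$. The absolute values of the omitted coefficients sum to at most $\eta$.

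Fix $s\in\{0,\ldots,N-1\}$. Call a level a \emph{cut} if it is $0$ or is congruent to $s$ modulo $N$. If $i<i'$ are consecutive cuts, the descendants at levels $i+1,\ldots,i'$ of a node at level $i$ form a \emph{block}. The blocks partition the non-root nodes, and each has at most $b^{N+1}$ elements.

In each block apply Proposition \ref{prop:linear} to the vectors $z_Q$, with $\cA$ consisting of the coordinate vectors and of those $a^{xy}$ which are supported in the block. Since $a^{xy}$ is determined by its two deepest nodes, $|\cA|\leq b^{2N+2}$. We obtain vectors $y^s_Q$, which we place in one and the same space $\ell_p^{d_0}$, where
$$d_0\leq(2g)^4e^{Cp/\eta}\log(4b^{2N+2}).$$
They satisfy $\|y_Q^s\|_p\leq1+2\eta\leq2$. Define $f_s(x)=\sum_{j\geq1}2^{1-j}y^s_{Q_j(x)}$, so that $f_s(x)-f_s(y)$ is given by \eqref{eq:expand} with $y^s_Q$ in place of $z_Q$.

Fix $x\neq y$, let $j=j(x,y)$, and write
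$$E_s=2^{j-2}\big|\|f_s(x)-f_s(y)\|_p-\|x-y\|_p\big|.$$
We always have $E_s\leq2$. If none of the levels $j+1,\ldots,j+g-1$ is a cut, then $a^{xy}$ is supported in one block. In that case the main terms contribute at most $5\eta$ and the two tails at most $2\eta+\eta$, so $E_s\leq8\eta$. The other values of $s$ form a fraction at most $g/N\leq\eta^p$. Therefore $f=N^{-1/p}(f_0,\ldots,f_{N-1})$ satisfies
$$\big|\|f(x)-f(y)\|_p-\|x-y\|_p\big|\leq2^{2-j}\Big(\frac1N\sum_sE_s^p\Big)^{1/p}\leq8\rho(x,y)\cdot10\eta=\e\rho(x,y).$$
Its target has dimension $Nd_0\leq e^{Cp/\e}\log b$.
\end{proof}

\subsection{Ultrametric subsets and proof of Theorem \ref{thm:main}}
We use the following theorems of Mendel and Naor. Let $\delta\in(0,1)$ and $\alpha=C/\delta$. Every finite metric space $(X,d_X)$ has a subset $Y$ with $|Y|\geq|X|^{1-\delta}$ carrying an ultrametric $\rho_0$ with $d_X\leq\rho_0\leq\alpha d_X$ on $Y$ \cite{MN07}. If $X$ is compact, the same holds for a closed subset $Y$ with $\dim_HY\geq(1-\delta)\dim_HX$ \cite{MN13}.

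\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $Y$ and $\rho_0$ as above. As in \cite{MN07}, we pass to an ultrametric on all of $X$. Let $\pi:X\to Y$ be a nearest point map and, for $x\neq y$, set
$$\rho(x,y)=3\max\big\{\rho_0(\pi x,\pi y),\ \|x-\pi x\|_p,\ \|y-\pi y\|_p\big\}.$$
This is an ultrametric, and it dominates $\|x-y\|_p$ by the triangle inequality. If $y\in Y$, then $\|x-\pi x\|_p\leq\|x-y\|_p$ and $\|\pi x-y\|_p\leq2\|x-y\|_p$, whence $\rho(x,y)\leq6\alpha\|x-y\|_p$. Apply Theorem \ref{thm:ultra} with $b=n$ and with $\e/(6\alpha)$ in place of $\e$.
\end{proof}

\begin{remark}
The proof allows $Y$ to be chosen inside any prescribed nonempty $X'\subseteq X$, with $|Y|\geq|X'|^{1-\delta}$. Removing $Y$ decreases $|X'|^\delta$ by at least $\delta$. Hence $X$ can be partitioned into at most $n^\delta/\delta$ sets $Y$, each of which has its own map satisfying \eqref{eq:main}.
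\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:haus}]
Take $Y$ and $\rho_0$ from the relevant theorem of Mendel and Naor. A $\rho_0$-ball of radius $2s$ lies in a norm ball of the same radius, while points in different $\rho_0$-balls of radius $s$ are more than $s/\alpha$ apart in norm. Thus every subset of $(Y,\rho_0)$ is $b$-doubling with $b=\lambda^{\lceil\log_2(4\alpha)\rceil}$. Theorem \ref{thm:ultra}, with $\e/(3\alpha)$ in place of $\e$, embeds every finite subset of $Y$ with distortion $1+\e$ in the stated dimension. Choose increasing finite subsets with dense union, and normalize the embeddings to vanish at a common point. A diagonal subsequence converges on the union, and the limit extends to $Y$.
\end{proof}

\section{Proof of Theorem \ref{thm:l1}}

\subsection{Removing windows of scales}
To get the right dependence on $\e$ we select the subset differently. The next lemma uses the random ordering technique of \cite{CKR05,MN07}.

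\begin{lemma}\label{lem:window}
Let $G\geq2$ and let $k\geq3$ be an integer. For every $n$-point metric space $X$ there are $Y\subseteq X$ with $|Y|\geq n^{1-3/k}$ and a residue $s$ such that no distance in $Y$ belongs to an interval $(G^i,G^{i+1}]$ with $i\equiv s\pmod k$.
\end{lemma}

\begin{proof}
Order $X$ uniformly at random and write $B_i(x)$ for the closed ball of radius $G^i$ about $x$. Let $Y_s$ consist of those $x$ such that, for every $i\equiv s$, the first point of $B_{i+2}(x)$ lies in $B_{i-1}(x)$.

Suppose that $x,y\in Y_s$ are at distance at most $G^{i+1}$, where $i\equiv s$. Then $B_{i-1}(x)\subseteq B_{i+2}(y)$ and $B_{i-1}(y)\subseteq B_{i+2}(x)$. So $B_{i+2}(x)$ and $B_{i+2}(y)$ have the same first point, and the distance between $x$ and $y$ is at most $2G^{i-1}\leq G^i$.

The condition on $x$ at scale $i$ is independent of the order induced on $B_{i-1}(x)$, and this order determines the conditions at scales $i-k,i-2k,\ldots$. Hence
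$$\Pp\{x\in Y_s\}=\prod_{i\equiv s}\frac{|B_{i-1}(x)|}{|B_{i+2}(x)|}.$$
The product of these numbers over the $k$ residues telescopes to $n^{-3}$, so their average is at least $n^{-3/k}$. Summing over $x$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:l1}]
Let $G=30/\e$ and $k=\lfloor\log d/(8\log G)\rfloor$. If $C$ is large enough, the assumption on $d$ gives
$$k\geq3,\qquad\frac3k\leq C\,\frac{\log(1/\e)}{\log d},\qquad144\,G^{4k}\log(4n^2)\leq d.$$
Given $n$ points in $\ell_1^M$, take $Y$ and $s$ from Lemma \ref{lem:window}. For $i\equiv s$, the condition $\|x-y\|_1\leq G^i$ is an equivalence relation on $Y$. Starting from a scale at which there is one class, the classes form a rooted tree. The children of a class $P$ at scale $i$ are the classes $Q\subseteq P$ at scale $i-k$. Choose a point $c_Q$ in every class.

Sending $z\in\ell_1^M$ to the function $(j,t)\mapsto\mathrm{sign}(z(j))\mathbf1_{\{0<t<|z(j)|\}}$ preserves norms and distances, where $t$ carries Lebesgue measure. This function is bounded by $1$ and its support has measure $\|z\|_1$. For each $P$, apply Lemma \ref{lem:sample} to the images of the vectors $(c_Q-c_P)/G^i$, with $B=S=1$, $r=2$ and $\eta=G^{-k}$, testing coordinate vectors and halves of their differences. After rescaling we get $y_Q\in\ell_1^d$ such that, for all children $Q,Q'$ of $P$,
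$$\|y_Q\|_1\leq2G^i\qquad\mbox{and}\qquad\big|\|y_Q-y_{Q'}\|_1-\|c_Q-c_{Q'}\|_1\big|\leq2G^{i-k}.$$
Let $f(x)$ be the sum of $y_Q$ over the non-root nodes containing $x$.

Suppose that $x,y$ lie in distinct children $Q,Q'$ of a class at scale $i$, and put $t=G^{i-k}$. Then $\|x-y\|_1>Gt$. The points $x,y$ are within $t$ of $c_Q,c_{Q'}$ respectively, and the nodes below $Q$ and $Q'$ contribute vectors of norm at most $3t$ to each of $f(x)$ and $f(y)$. Hence
$$\big|\|f(x)-f(y)\|_1-\|x-y\|_1\big|\leq10t\leq\frac\e3\|x-y\|_1,$$
and $f$ has distortion at most $1+\e$.
\end{proof}

\subsection{Recursive cycles}\label{sec:cycles}
For the upper bounds we use a recursive cycle of the kind studied in \cite{ACNN11,Reg13}. A \emph{cell} is a pair $Q=(S,I)$, where $I\subseteq[0,1)$ is an interval and $S\subseteq[0,1)\setminus I$. Its length is $\ell(Q)=|I|$, and its endpoints are $Q^-=\mathbf1_S$ and $Q^+=\mathbf1_{S\cup I}$, viewed in $L_1[0,1)$. Split $I$ into six consecutive equal intervals $I_1,\ldots,I_6$. The twelve children of $Q$ are
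$$\sL_a=\Big(S\cup\bigcup_{j<a}I_j,\ I_a\Big),\qquad\sR_a=\Big(S\cup\bigcup_{j>7-a}I_j,\ I_{7-a}\Big),\qquad a=1,\ldots,6.$$
The left children form an increasing path from $Q^-$ to $Q^+$, and so do the right children.

Start from the root $(\emptyset,[0,1))$ and let $X_N$ be the set of the centers $\frac12(Q^-+Q^+)$ of the cells of depth $N$. These are $12^N$ distinct points. We say that $x\in X_N$ \emph{lies in} $Q$ if its cell is $Q$ or a descendant of $Q$. In that case $Q^-\leq x\leq Q^+$.

We use two random objects. A \emph{descent} moves from a cell to a uniformly random child until it reaches depth $N$. A \emph{route} through $Q$ starts with $Q$ and, level by level, replaces each current cell by its six left children or by its six right children, according to independent fair coins. A cell $t$ levels below $Q$ is visited by the descent with probability $12^{-t}$ and by the route with probability $2^{-t}$.

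Fix a nonempty $Y\subseteq X_N$. A cell is \emph{occupied} if a point of $Y$ lies in it. It is \emph{full} if it has depth less than $N$ and all its children are occupied. Note that $|Y|/12^N$ is the probability that the descent from the root ends in an occupied cell.

\subsection{Bounded distortion}
Following Lee and Naor \cite{LN04}, we compare $\ell_1^d$ with $\ell_q^d$ for $q$ close to $1$. For $q\in(1,2]$, the uniform convexity inequality of \cite{BCL94} says that $t\mapsto\|x+ty\|_q^2-(q-1)t^2\|y\|_q^2$ is convex. Comparing this function with its tangent at $0$ and averaging gives, for every finitely valued random vector $Z$ in $\ell_q^d$,
\begin{equation}\label{eq:uc}
\E\|Z\|_q^2\geq\|\E Z\|_q^2+(q-1)\,\E\|Z-\E Z\|_q^2.
\end{equation}

\begin{proof}[Proof of \eqref{eq:l1D}]
Suppose that $f:Y\to\ell_1^d$ satisfies $\|x-y\|_1/D\leq\|f(x)-f(y)\|_1\leq\|x-y\|_1$. Let $F$ be the composition of $f$ with a nearest point map from $L_1$ to $Y$, and put
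$$M(Q)=\frac{F(Q^+)-F(Q^-)}{\ell(Q)}.$$
Then $M(Q)$ is the average of $M(Q')$ over the children $Q'$ of $Q$. If $Q$ is occupied, the endpoints of its children are within $\ell(Q)$ of $Y$. So $M(Q)$ and all the $M(Q')$ have $\ell_1$ norm at most $13$.

Suppose that $Q$ is full. The points $\sL_3^+$ and $\sR_3^+$ are at distance $\ell(Q)$ from each other and within $\ell(Q)/6$ of $Y$. Hence
$$\Big\|\sum_{a=1}^3\big(M(\sL_a)-M(\sR_a)\big)\Big\|_1=\frac{6\|F(\sL_3^+)-F(\sR_3^+)\|_1}{\ell(Q)}\geq\frac4D,$$
and the average of $\|M(Q')-M(Q)\|_1$ over the children is at least $1/(3D)$. Let $q=1+1/\log d$, so that $\|v\|_q\leq\|v\|_1\leq e\|v\|_q$ on $\R^d$. By \eqref{eq:uc}, the average of $\|M(Q')\|_q^2$ exceeds $\|M(Q)\|_q^2$ by at least $\kappa=(9e^2D^2\log d)^{-1}$.

Define $\Psi(Q)=338-\|M(Q)\|_q^2\in[169,338]$ for occupied cells and $\Psi(Q)=0$ for the others. If $Q$ is full, the average of $\Psi$ over its children is at most $\Psi(Q)-\kappa$. If $Q$ is occupied, of depth less than $N$ and not full, then by convexity this average is at most $\Psi(Q)-169/12$. Thus each step of the descent multiplies $\E\Psi$ by at most $1-\kappa/338$, and
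$$|Y|\leq2\cdot12^Ne^{-\kappa N/338}.$$
Choosing $N$ with $12^{N-1}<n\leq12^N$ and any $n$ points of $X_N$ proves \eqref{eq:l1D}.
\end{proof}

\subsection{Distortion close to one}
The factor $\log(1/\e)$ comes from the following stronger estimate.

\begin{lemma}\label{lem:full}
Let $\e\in(0,\frac12]$ and suppose that $Y\subseteq X_N$ embeds into $\ell_1^d$ with distortion $1+\e$. Put $T=\lceil96\log(d/\e)\rceil$. Then a descent started at any cell visits more than $T$ full cells with probability at most $204\e$.
\end{lemma}

\begin{proof}
Let $\|x-y\|_1\leq\|f(x)-f(y)\|_1\leq(1+\e)\|x-y\|_1$ on $Y$. For $v\in\R^d$ let $v^\sharp=(v_+,v_-)\in[0,\infty)^{2d}$. This map preserves $\ell_1$ norms and distances. Call a sequence $x_0,\ldots,x_r\in Y$ \emph{monotone} if $i\mapsto x_i(t)$ is monotone for every $t\in[0,1)$. Distances add up along such a sequence, and so
\begin{equation}\label{eq:geo}
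\sum_{i=1}^r\big(f(x_i)-f(x_{i-1})\big)^\sharp=\big(f(x_r)-f(x_0)\big)^\sharp+\zeta,\qquad\zeta\geq0,\quad\|\zeta\|_1\leq\e\|x_r-x_0\|_1.
\end{equation}

Let $\cU$ be the set of cells which can occur among the first $T$ full cells of the descent, and let $\cW$ be the set of those which can occur as the $(T+1)$-th. For $w\in\cW$ choose $x_w,x_w'\in Y$ lying in its first and third left child respectively. Then $w^-\leq x_w\leq x_w'\leq w^+$, and
$$\xi_w=\frac{(f(x_w')-f(x_w))^\sharp}{\ell(w)}\qquad\mbox{satisfies}\qquad\frac16\leq\|\xi_w\|_1\leq2.$$
Let $\xi=\xi_w$ if the descent visits $w\in\cW$, and $\xi=0$ if it avoids $\cW$. Denote by $\Xi(Q)$ the conditional expectation of $\xi$ given that the descent visits $Q$. We claim that the children of every $Q\in\cU$ satisfy
\begin{equation}\label{eq:disjoint}
\big\|\min\{\Xi(\sL_2),\Xi(\sR_2)\}\big\|_1\leq15\e,
\end{equation}
where the minimum is coordinatewise.

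To see this, write $\ell=\ell(Q)$ and choose $o,y,y'\in Y$ lying in $\sL_1,\sL_3,\sR_3$ respectively. Put $\beta=(f(y)-f(o))^\sharp$ and $\beta'=(f(y')-f(o))^\sharp$. The sequence $y,o,y'$ is monotone, so
$$\|\min\{\beta,\beta'\}\|_1=\tfrac12\big(\|\beta\|_1+\|\beta'\|_1-\|f(y)-f(y')\|_1\big)\leq\e\ell/2.$$
A route through $\sL_2$ visits cells $w_1,\ldots,w_r$ of $\cW$, listed in increasing order, and the sequence $o,x_{w_1},x'_{w_1},\ldots,x_{w_r},x'_{w_r},y$ is monotone. By \eqref{eq:geo}, $\sum_i\ell(w_i)\xi_{w_i}$ is bounded above by $\beta$ plus a nonnegative vector of norm at most $\e\ell$. Since $2^{-t}6^{-t}=12^{-t}$, the expectation of this sum over the route is $\frac\ell6\Xi(\sL_2)$. The same reasoning applies to $\sR_2$, with $y'$ and $\beta'$; there the sequence decreases on $I_1$ and increases elsewhere. So the norm in \eqref{eq:disjoint} is at most $6(\frac\e2+2\e)=15\e$.

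For each coordinate $k\in\{1,\ldots,2d\}$ and each $Q\in\cU$, mark one of the children $\sL_2,\sR_2$ at which the $k$-th coordinate of $\Xi$ is smallest. Let $V_k$ count the steps of the descent into children marked for $k$. The descent visits at most $T$ cells of $\cU$, so \eqref{eq:disjoint} gives
$$\E\sum_k\xi(k)V_k\leq\frac{15}{12}\,\e T.$$
On the other hand, if $\xi\neq0$, then the descent has made $T$ trials, each with conditional probability $\frac1{12}$ of increasing $V_k$. Chernoff's bound yields $\Pp\{\xi\neq0,\ V_k\leq T/24\}\leq e^{-T/96}\leq\e/d$. Therefore
$$\frac16\,\Pp\{\xi\neq0\}\leq\E\sum_k\xi(k)\leq\frac{24}{T}\cdot\frac{15}{12}\,\e T+2d\cdot2\cdot\frac\e d=34\e,$$
as required.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:l1}]
Let $12^{N-1}<n\leq12^N$ and let $Y$ be as in Lemma \ref{lem:full}. Assume first that $\e\leq10^{-5}$, so that $204\e\leq\sqrt\e$. By restarting the descent, we see that it visits at least $j(T+1)$ full cells with probability at most $\e^{j/2}$. At each cell which is not full, it moves to an unoccupied child with probability at least $\frac1{12}$. Distinguishing whether or not at least $N/2$ full cells are visited, we get
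$$\frac{|Y|}{12^N}\leq\e^{\frac12\lfloor N/(2T+2)\rfloor}+\Big(\frac{11}{12}\Big)^{N/2}.$$
Since $1/\e\leq d\leq n^c$, we have $T\leq C\log d$ and $N\geq2T+2$. Hence
$$\cR(n,d,1+\e)\leq24\,n^{1-c_1\log(1/\e)/\log d}$$
for a universal $c_1>0$. For $\e>10^{-5}$ the same estimate follows from \eqref{eq:l1D} with $D=2$. If $d\leq n^c$ with $c$ small enough, the factor $24$ is absorbed by halving $c_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:loss}}

In both cases we construct a set $X$ of diameter at most $1$. We then suppose that $Y\subseteq X$ has $|Y|\geq|X|^{1-\delta}$ and that $f:Y\to\ell_p^d$, with $d\leq K\log|X|$, satisfies
$$d_X(x,y)/D\leq\|f(x)-f(y)\|_p\leq d_X(x,y),$$
and we derive a contradiction. We may assume that $K$ is an integer.

\subsection{The case $p>2$}
We adapt the concentration argument of \cite{NR26} to sets of exponentially small measure by treating many coordinates at once. Fix a large integer $m=m(p,K,D)\geq20$ and let $k$ be a large multiple of $m^2$. Divide $[0,1]^k$ into $m^k$ equal cubes and let $X$ be the set of their centers, with $d_X(x,y)=\|x-y\|_2/\sqrt k$. Being Euclidean, $X$ is isometric to a subset of $\ell_p$. Take $\delta=1/(m^2\log m)$, so that $Y$ has density at least $e^{-k/m^2}$.

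Two sets at Euclidean distance $t$ have standard Gaussian measures whose product is at most $e^{-t^2/4}$ \cite{Mau91}. Lebesgue measure on the cube is the image of Gaussian measure under a $(2\pi)^{-1/2}$-Lipschitz map. Hence any $U,V\subseteq X$ of densities $u,v>0$ satisfy
\begin{equation}\label{eq:conc}
d_X(U,V)\leq\frac1m+\sqrt{\frac1k\log\frac1{uv}}.
\end{equation}

Split the $d$ target coordinates into at most $T=\lceil Km^2\log m\rceil$ groups, each of size at most $k/m^2$. For a group $J$, let $f_J$ be the corresponding part of $f$. A volume estimate partitions $Y$ into at most $(3m)^{k/m^2}$ parts whose images under $f_J$ have diameter at most $2/m$. Call a part \emph{heavy} if it has at least $|Y|(3m)^{-k/m^2}/(2T)$ points. The set $Y'$ of points lying in a heavy part for every $J$ has $|Y'|\geq|Y|/2$.

For large $k$, heavy parts have density at least $m^{-3k/m^2}$ in $X$. So \eqref{eq:conc} gives $\|f_J(x)-f_J(y)\|_p\leq(5+\sqrt{6\log m})/m$ for all $x,y\in Y'$ and all $J$. Since $p>2$, we can choose $m$ so that
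$$\mathrm{diam}\,Y'\leq DT^{1/p}\,\frac{5+\sqrt{6\log m}}{m}\leq\frac1{20}.$$
The cubes centered in $Y'$ then lie in a Euclidean ball of radius $\sqrt k/10$, whose volume is at most $(\sqrt{2\pi e}/10)^k\leq2^{-k}$. Their total volume is at least $\frac12e^{-k/m^2}$, a contradiction for large $k$. \qed

\subsection{The case $p=1$}
Fix a large integer $N=N(K,D)$ and put $h=6^{-N}$ and $\beta=1/(360D)$. For any multiple $s$ of $N$, let $X=(X_N)^s$ with $d_X(x,y)=\frac1s\sum_i\|x_i-y_i\|_1$. Adding zero coordinates, we may assume that $d=3KNs$.

Let $F$ be the composition of $f$ with a nearest point map $X\to Y$, and let $\Delta(x)=d_X(x,Y)\leq1$. For the uniform measure on $X$, the bounded differences inequality gives $12^{-\delta Ns}\leq\Pp\{\Delta=0\}\leq\exp(-2s(\E\Delta)^2)$. We can thus choose $\delta>0$, independently of $s$, so that
\begin{equation}\label{eq:dense}
\E\Delta^2\leq\beta^2h^2.
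\end{equation}

Take two independent routes through the root. List the $6^N$ points of $X_N$ on the first in increasing order, followed by those on the second in decreasing order. Repeat this list periodically and shift time uniformly at random. The resulting process $(\gamma(t))_{t\in\mathbb Z}$ is stationary and reversible, has uniform marginals, and makes steps of length at most $h$. Let $\Gamma(t)\in X$ consist of $s$ independent copies of it, and set
$$v_t=\frac{F(\Gamma(t+1))-F(\Gamma(t))}{h}.$$
By \eqref{eq:dense}, $\E\|v_t\|_1^2\leq4$.

\smallskip\noindent\emph{The steps are spread over many coordinates.}
Let $k=s/N$ and write $v_t=u_t+w_t$, where $w_t$ is the restriction of $v_t$ to $k$ coordinates of largest modulus. There are at most $(2ed/k)^k$ vectors $\sigma\in\{0,\pm1\}^d$ with $k$ nonzero entries. For each of them, extend $\langle\sigma,f\rangle$ to a $1$-Lipschitz function $\phi_\sigma:X\to\R$. Then $|\phi_\sigma-\langle\sigma,F\rangle|\leq\Delta$.

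Condition on the $s$ unordered pairs $\{\gamma_i(t),\gamma_i(t+1)\}$. By reversibility, their orientations are independent and uniform. So $\phi_\sigma(\Gamma(t+1))-\phi_\sigma(\Gamma(t))$ has mean zero and changes by at most $2h/s$ when one orientation is reversed. It is therefore subgaussian with variance parameter $h^2/s$. Taking the maximum over $\sigma$, we obtain for large $N$
\begin{equation}\label{eq:spiky}
\E\|w_t\|_1\leq2\beta+\sqrt{\frac{2\log(6eKN^2)}{N}}\leq3\beta.
\end{equation}
Also $\|u_t\|_\infty\leq\|v_t\|_1/k$, so $\E\|u_t\|_q^2\leq4k^{2/q-2}$ for every $q\geq1$.

\smallskip\noindent\emph{The steps oscillate at every scale.}
Fix a time $t$ and an integer $6\leq\tau\leq6^N$, and let $6^j\leq\tau<6^{j+1}$. Let $Q$ be the cell of length $6^jh$ that $\gamma$ is traversing at time $t$. Flip the coin used at $Q$, reusing in $\sR_a$ the choices formerly made in $\sL_a$, or conversely. This produces a process $\tilde\gamma$ with the same law as $\gamma$ and with $\tilde\gamma(t\pm\tau)=\gamma(t\pm\tau)$.

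With probability $\frac23$, the points $\gamma(t)$ and $\tilde\gamma(t)$ lie in $\sL_a$ and $\sR_a$, in some order, for some $2\leq a\leq5$. They are then at least $\ell(Q)/3$ apart. Thus $\E\|\gamma(t)-\tilde\gamma(t)\|_1\geq\tau h/27$. Doing this in all $s$ coordinates and using \eqref{eq:dense}, we get $\E\|F(\Gamma(t))-F(\tilde\Gamma(t))\|_1\geq\tau h/(30D)$. Since $\Gamma$ and $\tilde\Gamma$ have the same law and agree at times $t\pm\tau$, the triangle inequality gives
$$\E\big\|F(\Gamma(t+\tau))-2F(\Gamma(t))+F(\Gamma(t-\tau))\big\|_1\geq\frac{\tau h}{30D}.$$
Combined with \eqref{eq:spiky}, this shows that
\begin{equation}\label{eq:haar}
\E\Big\|\frac1{2\tau}\Big(\sum_{i=t}^{t+\tau-1}u_i-\sum_{i=t-\tau}^{t-1}u_i\Big)\Big\|_1\geq\frac1{60D}-3\beta=\frac1{120D}.
\end{equation}

Finally, let $q=1+1/\log(d/k)$ and consider the martingale of averages of $(u_t)_{0\leq t<4^N}$ over dyadic intervals. Estimate \eqref{eq:haar} applies to its increments for $\tau=2^3,\ldots,2^{2N-1}$. Iterating \eqref{eq:uc} and using $\|\cdot\|_q\geq d^{1/q-1}\|\cdot\|_1$, we get
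$$(q-1)(2N-3)\,\frac{d^{2/q-2}}{(120D)^2}\leq4k^{2/q-2}.$$
As $(d/k)^{1-1/q}\leq e$, this implies $2N-3\leq4e^2(120D)^2\log(3KN^2)$, which is false for large $N$. \qed

\end{document}
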